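# How Much History Does Lyapunov Drift Need? Sharp Memory Thresholds for Probability 1 Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov drift is usually computed given the current queue state, which suffices to bound time average expectations. Neely obtained the same bounds with probability 1 by assuming bounded fourth moments and computing the drift given the entire history. We ask how much of the history is needed. If the drift on slot $t$ is conditioned on the last $m(t)$ slots, then under fourth moments the probability 1 backlog bound is guaranteed if and only if $\sum_t 1/(t\,m(t))<\infty$. For a bounded penalty, the penalty bound is guaranteed if and only if $\sum_t 1/(t\,m(t)^3)<\infty$. We give exact tests for a general class of moment conditions. For bounded queue changes, the two thresholds are $(\log\log t)^2$ and $\log\log t$. We also determine how fast the average backlog can grow under the classical condition $m(t)=1$. All counterexamples consist of one queue controlled by the drift-plus-penalty algorithm.

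## I. Introduction

The drift-plus-penalty method stabilizes a queueing network while nearly minimizing a time average cost [3]. Consider a slotted system with backlog vector $Q(t)=(Q_1(t),\dots,Q_K(t))$, penalty $p(t)$, and quadratic Lyapunov function $L$. The method produces an inequality of the form

$$\mathbb E\{L(Q(t+1))-L(Q(t))+Vp(t)\mid \mathcal W(t)\}\le B+Vp^*-\epsilon|Q(t)|_1, \tag{1}$$

where $|x|_1=\sum_k|x_k|$ and $\mathcal W(t)$ is some information about the past that includes $Q(t)$. Let $\overline p(t)$ and $\overline Q(t)$ be the averages of $p(\tau)$ and $|Q(\tau)|_1$ over $0\le\tau<t$. When $p(t)\ge p_{min}$, one would like to conclude that, with probability 1 (w.p.1),

$$\limsup_{t\to\infty}\overline p(t)\le p^*+B/V, \tag{2}$$

$$\limsup_{t\to\infty}\overline Q(t)\le [B+V(p^*-p_{min})]/\epsilon. \tag{3}$$

Work in [3] takes $\mathcal W(t)$ to be $Q(t)$ alone and obtains these bounds in expectation. Neely [1] proves (2)–(3) under a fourth moment assumption, with $\mathcal W(t)$ equal to the full history. A footnote in [1] explains that the change is made so that the martingale law of large numbers applies. It does not say whether the conclusion itself requires the change, or what happens between the two extremes. The two conditions agree for Markov systems. For other systems, the full history condition is much stronger.

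This paper lets $\mathcal W(t)$ be a window of the last $m(t)$ slots. We show that the current state is never enough to guarantee (2) or (3), but that a very short window often is. The critical window lengths are as follows.

| Assumption on queue changes | Bound (2), bounded penalty | Bound (3) |
|---|---|---|
| Bounded | $\log\log t$ | $(\log\log t)^2$ |
| Moment of order $r>2$ | $(\log t)^{1/(r-1)}$ | $(\log t)^{2/(r-2)}$ |
| Fourth moment, as in [1] | $(\log t)^{1/3}$ | $\log t$ |
| Second moment | $\log t$ | no window suffices |

Each entry comes from a necessary and sufficient condition, and the guarantee fails at the critical length itself.

### A. On the origin of the two thresholds

The following is only intuition. A busy period of height $h$ has duration of order $h$ and area of order $h^2$. Height $\sqrt m$ therefore spoils the average backlog over $m$ slots, while height $m$ is needed to spoil the average of a bounded penalty. An observer who remembers $m$ slots cannot tell whether such rare busy periods occur independently or recur together throughout $[2^n,2^{n+1})$. The threshold is thus set by whether the probability of one bad window is summable over $n$.

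### B. Related work

The closest results are those of [1] and its journal version [2], which also treats subquadratic Lyapunov functions. Wei, Yu and Neely [5] give high probability convergence times for i.i.d. network states. Drift conditions also yield tail bounds [6], uniform moment bounds [7], and bounds on queue peaks [8]. These works use drift given the whole past. We know of no earlier study of the length of the conditioning window. The memory of a *controller*, studied in [9], is a different notion.

Our passage from averages over geometric scales to a strong law is classical; see Davenport, Erdős and LeVeque [10] and Lyons [11]. Móricz [12] proves strong laws from assumptions made only within dyadic blocks. Our windows can be far shorter than those blocks. Benjamini, Kozma and Romik [13] show that limited independence can change the path behavior of a random walk, and our examples are in that spirit. The role of busy periods of height $\sqrt m$ is known from large deviations of the average backlog in an M/M/1 queue [14].

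### C. Paper outline

Section II states the results. Section III develops tools for time averages under windowed conditioning. Section IV proves the probability 1 bounds, and Section V shows they are sharp. Section VI applies them to networks.

## II. The Drift-Plus-Penalty Theorem with Limited Memory

Let $Q(t)\in\mathbb R^K$ and $p(t)\in\mathbb R$ be random processes on $t\in\{0,1,2,\dots\}$. Throughout, $Q(0)$ is a constant vector, $p(t)\ge p_{min}$, $V>0$ and $\epsilon>0$. For weights $w_k>0$, define

$$L(x)=\tfrac12\sum_{k=1}^K w_kx_k^2,\qquad \|x\|=\sqrt{L(x)},\qquad d(t)=Q(t+1)-Q(t).$$

A *memory function* is a non-decreasing integer function with $1\le m(t)\le t+1$. We say that (1) *holds with memory* $m$ if it holds for all $t$ with

$$\mathcal W(t)=\sigma\big(Q(t-m(t)+1),\dots,Q(t);\ p(t-m(t)+1),\dots,p(t-1)\big). \tag{4}$$

Thus $m(t)=1$ is the condition of [3], and $m(t)=t+1$ is that of [1]. By iterated expectations, if (1) holds with some memory then it holds with every smaller memory.

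**Theorem 1** (Full History [1]). *Suppose (1) holds with $m(t)=t+1$, the moments $\mathbb E\{d_k(t)^4\mid Q(t)\}$ are uniformly bounded, and the second moments of $p(t)$ are finite with $\sum_{t\ge1}\mathbb E\{p(t)^2\}/t^2<\infty$. Then (2) and (3) hold w.p.1.*

### A. Main results of this paper

Call $\phi:[0,\infty)\to[1,\infty)$ *admissible* if it is non-decreasing, equals 1 on $[0,1]$, and satisfies $\phi(xy)\le c_\phi\phi(x)\phi(y)$ for some constant $c_\phi$. Examples are $\phi(x)=x^a(1+\log x)^b$ for $x\ge1$, with $a,b\ge0$. We use one of two boundedness assumptions, each required for all $t$ and some finite $D$:

$$\mathbb E\big\{\|d(t)\|^2\phi(\|d(t)\|)+|p(t)|\,\phi\big(\sqrt{|p(t)|}\big)\,\big|\, Q(t)\big\}\le D, \tag{5}$$

$$\|d(t)\|+|p(t)|\le D. \tag{6}$$

As in [1], the moments are conditioned only on $Q(t)$. For $\phi(x)=\max[1,x^2]$, assumption (5) bounds the fourth moment of $d(t)$ and the second moment of $p(t)$. Our assumptions on the penalty are then those of the network application in [1, Section V], which are somewhat stronger than those of Theorem 1.

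A *test system* is a single queue that satisfies (1) with $L(x)=x^2/2$, $B=3$, $\epsilon=1/2$, $p^*=p_{min}=0$ and $p(t)=1\{Q(t)>V\}$. For a test system, the right-hand sides of (2) and (3) are $3/V$ and $6$.

**Theorem 2** (Memory Needed for the Backlog Bound). *Let $m$ be a memory function and let $\phi$ be admissible. Consider the conditions*

$$\sum_{t=1}^\infty\frac1{t\,\phi(\sqrt{m(t)})}<\infty, \tag{7}$$

$$\lim_{t\to\infty}\frac{m(t)}{(\log\log t)^2}=\infty. \tag{8}$$

*(a) Suppose (1) holds with memory $m$. If (5) and (7) hold, or if (6) and (8) hold, then*

$$\limsup_{t\to\infty}\big[V\overline p(t)+\epsilon\overline Q(t)\big]\le B+Vp^*\quad(w.p.1). \tag{9}$$

*In particular, (2) and (3) hold w.p.1.*

*(b) Fix any $V>0$. If (7) fails, some test system with memory $m$ satisfies (5) and has $\limsup_t\overline Q(t)=\infty$ w.p.1. If (8) fails, then for every $\Lambda<\infty$ some test system with memory $m$ satisfies (6) and has $\limsup_t\overline Q(t)\ge\Lambda$ w.p.1.*

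The case $m(t)=t+1$ shows how far the fourth moment in Theorem 1 can be lowered. A moment of the form $d^2\log^b(e+|d|)$ suffices exactly when $b>1$.

**Theorem 3** (Memory Needed for the Penalty Bound). *Let $m$ be a memory function and let $\phi$ be admissible. Consider the conditions*

$$\sum_{t=1}^\infty\frac1{t\,m(t)\,\phi(m(t))}<\infty, \tag{10}$$

$$\lim_{t\to\infty}\frac{m(t)}{\log\log t}=\infty. \tag{11}$$

*(a) Suppose (1) holds with memory $m$ and $p(t)$ is uniformly bounded. If (5) and (10) hold, or if (6) and (11) hold, then for every $R\ge0$,*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\Big(Vp(\tau)+\epsilon\min[\,|Q(\tau)|_1,R\,]\Big)\le B+Vp^*\quad(w.p.1). \tag{12}$$

*In particular, (2) holds w.p.1.*

*(b) Fix any $V>0$. If (10) fails, some test system with memory $m$ satisfies (5) and, w.p.1,*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}1\{Q(\tau)>R\}\ge\frac1{256}\quad\text{for every }R. \tag{13}$$

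*If (11) fails, the same is true with (6) in place of (5). Taking $R=V$ shows that (2) fails whenever $V>768$.*

The next theorem describes what the classical drift condition gives by itself.

**Theorem 4** (Conditioning on the Current State). *Let $g$ be a non-decreasing integer function with $1\le g(t)\le t+1$, and consider systems that satisfy (1) with $m(t)=1$.*

*(a) We have $\overline Q(t)/g(t)\to0$ w.p.1 for every such system satisfying (5) if and only if $\sum_{t\ge1} 1/[t\,g(t)\phi(g(t))]<\infty$.*

*(b) We have $\overline Q(t)/g(t)\to0$ w.p.1 for every such system satisfying (6) if and only if $g(t)/\log\log t\to\infty$.*

### B. Queue stability

Six forms of stability are derived in [1] from the full history condition; see [4] for their definitions. Four of them need no memory. Strong stability and steady state stability follow by taking expectations in (1). Mean rate stability and rate stability follow from [1, Theorem 3] and its footnote.

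Our results settle the other two. Take $p(t)=p^*=0$, and note that a test system still satisfies (1) when its penalty is replaced by zero.

- *Sample path strong stability* means $\limsup_t\overline Q(t)<\infty$ w.p.1. Under (5), it is guaranteed exactly when (7) holds.
- *Sample path steady state stability* means that the upper long-run fraction of slots with $|Q(t)|_1>R$ tends to zero as $R\to\infty$, w.p.1. Inequality (12) bounds this fraction by $B/(\epsilon R)$. Under (5), this form is therefore guaranteed exactly when (10) holds.

## III. Convergence of Time Averages

Below, $c$ and $C$ denote positive finite constants that may change from line to line. They may depend on the system parameters, on $\phi$, and on fixed auxiliary parameters such as $\eta$ and $R$. They never depend on time or on a frame length. We write $x^+=\max[x,0]$, and $\overline X(t)$ for the average of a scalar process $X$ over $0\le\tau<t$.

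### A. Elementary facts and moment bounds

An admissible function satisfies $\phi(2x)\le C\phi(x)$. Iterating this shows that there is an integer $N\ge2$ with

$$\min[1,x/y]^{N-1}\le C\,\phi(x)/\phi(y)\qquad(x\ge0,\ y>0). \tag{14}$$

Let $\chi\ge0$ be non-decreasing with $\chi(2x)\le C\chi(x)$. If $Z\ge0$ and $z=\mathbb E\{Z\mid\mathcal G\}$ is finite, then

$$z\,\chi(z)\le C\,\mathbb E\{Z\chi(Z)\mid\mathcal G\}. \tag{15}$$

This holds because $\mathbb E\{Z\,1\{Z\ge z/2\}\mid\mathcal G\}\ge z/2$. It applies in particular to arithmetic averages. Also, for positive non-decreasing $\chi$, Cauchy condensation gives

$$\sum_t\frac1{t\,\chi(m(t))}<\infty\iff\sum_n\frac1{\chi(m(2^n))}<\infty. \tag{16}$$

Choose $\kappa$ with $\|x\|\le\kappa|x|_1$ for all $x$, and put $\tilde B=B+V(p^*-p_{min})$. Define

$$\rho(t)=1+\|Q(t)\|,\qquad A(t)=\sum_kw_kQ_k(t)d_k(t),\qquad U(t)=\|d(t)\|^2+V(p(t)-p_{min}).$$

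Then $U(t)\ge0$, and (1) says that $\mathbb E\{Y(t)\mid\mathcal W(t)\}\le0$, where

$$\begin{aligned}Y(t)&=A(t)+U(t)-\tilde B+\epsilon|Q(t)|_1\\&=L(Q(t+1))-L(Q(t))+V(p(t)-p^*)-B+\epsilon|Q(t)|_1.\end{aligned} \tag{17}$$

These variables are integrable under (5) or (6). Since $|A|\le2\|Q\|\|d\|\le2\rho^2+U/2$, the drift condition also gives

$$\mathbb E\{U(t)\mid\mathcal W(t)\}\le C\rho(t)^2. \tag{18}$$

This bound is what allows the moments in (5) to be conditioned on $Q(t)$ only.

**Lemma 1.** *Suppose (1) holds with $m(t)=1$.*

*(a) Under (5), $\frac1T\sum_{t=0}^{T-1}\mathbb E\{\rho(t)\phi(\rho(t))\}\le C$ for all $T\ge1$.*

*(b) Under (6), there is a $\theta_0>0$ with $\sup_t\mathbb E\{e^{\theta_0\rho(t)}\}<\infty$.*

*Proof.* See Appendix A. Part (a) extends the third moment bound of [1, Theorem 7]. Part (b) is Hajek's argument [6]. ∎

### B. Epochs and frames

For $n\ge1$, *epoch* $n$ is the set of slots $[2^n,2^{n+1})$. Let $\ell_n$ be the largest power of two not exceeding $m(2^n)$, so that $m(2^n)/2<\ell_n\le2^n$. Split epoch $n$ into consecutive *frames* of $\ell_n$ slots.

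On a frame $I=[s,s+\ell)$, define the filtration

$$\mathcal G_t=\sigma(Q(s),\dots,Q(t);\ p(s),\dots,p(t-1)),\qquad s\le t\le s+\ell.$$

For $t\in I$ we have $\sigma(Q(t))\subseteq\mathcal G_t\subseteq\mathcal W(t)$. So although the windows are not nested, martingale arguments are available inside each frame.

For a process $X$, put

$$S_I(X)=\frac1\ell\max_{0\le j\le\ell}\sum_{t=s}^{s+j-1}X(t)\ge0.$$

Let $e_n(X,\eta)$ be the average of $\mathbb E\{(S_I(X)-\eta)^+\}$ over the frames of epoch $n$.

**Lemma 2.** *If $\eta>0$ and $\sum_ne_n(X,\eta)<\infty$, then $\limsup_t\overline X(t)\le2\eta$ w.p.1.*

*Proof.* Let $Z_n$ be the average of $(S_I(X)-\eta)^+$ over the frames of epoch $n$. Then $\sum_n\mathbb E\{Z_n\}<\infty$, so $Z_n\to0$ w.p.1. The sum of $X$ over any initial part of epoch $n$ is at most $2^n(\eta+Z_n)$. For $2^n<T\le2^{n+1}$ this gives

$$\sum_{t<T}X(t)\le X(0)+X(1)+\sum_{j=1}^n2^j(\eta+Z_j)\le2^n(2\eta+o(1)).$$

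Dividing by $T$ proves the result. ∎

### C. A maximal inequality for one frame

Fix a frame $I=[s,s+\ell)$. Let $X(t)$ be integrable and $\mathcal G_{t+1}$-measurable for $t\in I$, and define

$$M_I(X)=\frac1\ell\max_{0\le j\le\ell}\Big|\sum_{t=s}^{s+j-1}\big(X(t)-\mathbb E\{X(t)\mid\mathcal G_t\}\big)\Big|.$$

**Lemma 3.** *Fix $\eta>0$, and let $\mu(t)\ge1$ be finite and $\mathcal G_t$-measurable.*

*(a) If $\mathbb E\{|X(t)|\mid\mathcal G_t\}\le\mu(t)$ for $t\in I$, then*

$$\mathbb E\{(M_I(X)-\eta)^+\}\le\frac{C}{\phi(\sqrt\ell)}\cdot\frac1\ell\sum_{t\in I}\mathbb E\big\{|X(t)|\,\phi\big(\sqrt{\mu(t)|X(t)|}\big)\big\}.$$

*(b) If $\mathbb E\{X(t)^2\mid\mathcal G_t\}\le\mu(t)$ for $t\in I$, then*

$$\mathbb E\{(M_I(X)-\eta)^+\}\le\frac{C}{\ell\,\phi(\ell)}\cdot\frac1\ell\sum_{t\in I}\mathbb E\big\{\phi\big(\sqrt{\mu(t)}\big)\,X(t)^2\phi(|X(t)|)\big\}.$$

*Proof.* See Appendix B. ∎

## IV. The Probability 1 Bounds — Proving Sufficiency

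### A. Proof of Theorem 2(a)

By (17) and $L\ge0$,

$$V\overline p(t)+\epsilon\overline Q(t)\le B+Vp^*+\overline Y(t)+L(Q(0))/t. \tag{19}$$

**Case 1: (5) and (7) hold.** On each frame, $\mathbb E\{Y(t)\mid\mathcal G_t\}\le0$ and $Q(t)$ is $\mathcal G_t$-measurable. Hence

$$S_I(Y)\le M_I(A)+M_I(U).$$

We apply Lemma 3(a) to each term, suppressing the argument $t$.

For $U$, inequality (18) allows $\mu=C\rho^2$. Assumption (5) gives $\mathbb E\{U\phi(\sqrt U)\mid Q\}\le C$. Therefore

$$\mathbb E\{U\phi(\sqrt{\mu U})\}\le C\,\mathbb E\{\phi(\rho)\,U\phi(\sqrt U)\}\le C\,\mathbb E\{\phi(\rho)\}.$$

For $A$, take $\mu=\max[1,\mathbb E\{|A|\mid\mathcal G_t\}]$. Considering which of $|A|$ and $\mu$ is larger shows that

$$|A|\phi(\sqrt{\mu|A|})\le|A|\phi(|A|)+\mu\phi(\mu).$$

By (15), $\mathbb E\{\mu\phi(\mu)\}\le1+C\,\mathbb E\{|A|\phi(|A|)\}$. Using $|A|\le2\rho\|d\|$ and then (5),

$$\mathbb E\{|A|\phi(|A|)\}\le C\,\mathbb E\{\rho\phi(\rho)\,\|d\|\phi(\|d\|)\}\le C\,\mathbb E\{\rho\phi(\rho)\}.$$

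Averaging over the frames of epoch $n$ and using Lemma 1(a) gives

$$e_n(Y,2\eta)\le\frac{C}{\phi(\sqrt{\ell_n})}\cdot\frac1{2^n}\sum_{t<2^{n+1}}\mathbb E\{\rho(t)\phi(\rho(t))\}\le\frac{C}{\phi(\sqrt{m(2^n)})}.$$

This is summable by (7) and (16). Lemma 2, applied along a sequence $\eta\downarrow0$, gives $\limsup_t\overline Y(t)\le0$ w.p.1. Then (19) proves (9).

**Case 2: (6) and (8) hold.** Now $|Y(t)|\le C_1\rho(t)$ for a constant $C_1$. Fix $\eta>0$. On a frame of length $\ell$, define

$$Y'(t)=(Y(t)-\eta\rho(t))\,1\{\rho(t)\le\sqrt\ell\},\qquad\theta=\frac{2\eta}{C_1^2\sqrt\ell}.$$

When $\rho(t)\le\sqrt\ell$, Hoeffding's lemma gives

$$\mathbb E\{e^{\theta Y'(t)}\mid\mathcal G_t\}\le\exp\big(\tfrac12\theta^2C_1^2\rho(t)^2-\theta\eta\rho(t)\big)\le1.$$

Otherwise the left side equals 1. The maximal inequality for non-negative supermartingales yields $\Pr[S_I(Y')\ge x]\le e^{-\theta\ell x}$. Integrating over $x\ge\eta$ gives $\mathbb E\{(S_I(Y')-\eta)^+\}\le Ce^{-c\sqrt\ell}$.

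Moreover,

$$Y-\eta\rho\le Y'+C_1\rho\,1\{\rho>\sqrt\ell\},$$

and the last term has expectation at most $Ce^{-c\sqrt\ell}$ by Lemma 1(b). Hence $e_n(Y-\eta\rho,\eta)\le Ce^{-c\sqrt{\ell_n}}$. This is summable, because (8) gives $\sqrt{\ell_n}/\log n\to\infty$.

Lemma 2, (19), and $\overline\rho\le1+\kappa\overline Q$ now give

$$\limsup_{t\to\infty}\big[V\overline p(t)+(\epsilon-\kappa\eta)\overline Q(t)\big]\le B+Vp^*+3\eta\quad(w.p.1).$$

One choice of $\eta<\epsilon/\kappa$ shows that $\overline Q(t)$ is bounded w.p.1. Letting $\eta\downarrow0$ along a sequence then proves (9). ∎

### B. Proof of Theorem 3(a)

Fix $R\ge0$. We replace $L$ by a function that grows only linearly. Put

$$u(t)=B+Vp^*-V\,\mathbb E\{p(t)\mid\mathcal W(t)\}.$$

Since $p(t)$ is bounded, $|u(t)|\le u_0$ for some constant $u_0>0$. Let $r_0=\kappa(2u_0+\epsilon R)/\epsilon$, and define

$$H(x)=\begin{cases}\|x\|^2&\text{if }\|x\|\le r_0,\\2r_0\|x\|-r_0^2&\text{otherwise.}\end{cases}$$

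This is a concave function of $L(x)$. Its slope at $x=Q(t)$ is $\xi(t)=r_0/\max[r_0,\|Q(t)\|]$. By (1),

$$\mathbb E\{H(Q(t+1))-H(Q(t))\mid\mathcal W(t)\}\le\xi(t)\big(u(t)-\epsilon|Q(t)|_1\big)\le u(t)-\epsilon\min[|Q(t)|_1,R].$$

The last inequality is clear if $\xi(t)=1$. Otherwise $\xi(t)|Q(t)|_1\ge r_0/\kappa$, so the middle expression is at most $u_0-\epsilon r_0/\kappa=-u_0-\epsilon R$.

It follows that $\mathbb E\{X(t)\mid\mathcal W(t)\}\le0$, where

$$X(t)=H(Q(t+1))-H(Q(t))+V(p(t)-p^*)-B+\epsilon\min[|Q(t)|_1,R].$$

Since $H\ge0$, inequality (12) follows once we show $\limsup_t\overline X(t)\le0$ w.p.1. Since $H$ is Lipschitz, we have $|X(t)|\le C(1+\|d(t)\|)$.

Suppose (5) and (10) hold. By (18), Lemma 3(b) applies with $\mu=C\rho^2$. By (5),

$$\mathbb E\{\phi(\sqrt\mu)X^2\phi(|X|)\}\le C\,\mathbb E\{\phi(\rho)\}.$$

Using $S_I(X)\le M_I(X)$ and Lemma 1(a), we get $e_n(X,\eta)\le C/(\ell_n\phi(\ell_n))$. This is summable by (10) and (16).

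Suppose instead that (6) and (11) hold. Then $X$ is bounded, and the maximal form of Azuma's inequality gives $e_n(X,\eta)\le Ce^{-c\ell_n}$. This is summable because $\ell_n/\log n\to\infty$.

In both cases, Lemma 2 with $\eta\downarrow0$ completes the proof. ∎

### C. Sufficiency in Theorem 4

Let $\rho_n=\overline\rho(2^{n+1})$. Under (5), Lemma 1(a) and (15) give $\mathbb E\{\rho_n\phi(\rho_n)\}\le C$. Thus, for each $\eta>0$,

$$\Pr[\rho_n>\eta g(2^n)]\le\frac{C}{g(2^n)\phi(g(2^n))}.$$

Under (6), Lemma 1(b) and Jensen's inequality bound the same probability by $Ce^{-\theta_0\eta g(2^n)}$.

In each case the stated condition on $g$ makes these bounds summable. By Borel–Cantelli, $\rho_n/g(2^n)\to0$ w.p.1. Finally, $\overline Q(t)/g(t)\le2\kappa\rho_n/g(2^n)$ for $2^n\le t\le2^{n+1}$. ∎

## V. A Queue with Repeated Busy Periods — Proving Necessity

### A. The reference system

Fix $V>0$. Consider the queue

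$$Q(t+1)=\max[Q(t)+a(t)-b(t),0],\qquad Q(0)=0,$$

with service $b(t)\in\{1,2\}$ and penalty $p(t)=b(t)-1$. The drift-plus-penalty algorithm minimizes $Vp(t)-Q(t)b(t)$, so we take $b(t)=1+1\{Q(t)>V\}$.

There are no arrivals before some epoch $n_0$. For $n\ge n_0$, let $\pi_n$ be the law that gives mass $\gamma_n$ to a positive integer $J_n$ and the remaining mass to 0, where

$$\gamma_nJ_n^2\le1/32. \tag{20}$$

The *reference system* has independent arrivals $\hat a(t)$, with law $\pi_n$ in epoch $n$. Let $\hat Q(t)$ be its backlog. Let $\hat Q^{(s)}(t)$ be the backlog of a copy with the same arrivals that is started empty on slot $s$.

**Lemma 4.** *For all $t\ge s$ we have $\Pr[\hat Q^{(s)}(t)>0]\le1/4$. For each $s$, w.p.1 we have $\hat Q^{(s)}(t)=\hat Q(t)$ for all large $t$.*

*Proof.* All these queues are bounded above by the queue $Z(t+1)=(Z(t)+\hat a(t)-1)^+$ with $Z(0)=0$. If $Z(t)>0$, then $\sum_{i=1}^j\hat a(t-i)>j$ for some $j\le t$. By (20), each arrival has mean and variance at most $1/32$.

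The Hájek–Rényi inequality [16] states that, for independent centered variables $\zeta_i$ and $x>0$,

$$\Pr\Big[\max_{j\le t}\frac1j\Big|\sum_{i\le j}\zeta_i\Big|\ge x\Big]\le\frac1{x^2}\sum_{i\le t}\frac{\mathbb E\{\zeta_i^2\}}{i^2}.$$

Taking $x=1/2$ gives $\Pr[Z(t)>0]\le4\cdot2/32=1/4$.

By the strong law, $\sum_{\tau<t}(\hat a(\tau)-1)\to-\infty$ w.p.1. So $Z$ vanishes at some time after $s$, and $\hat Q^{(s)}$ and $\hat Q$ agree from then on. ∎

### B. Repeating one arrival word

In this section $\ell_n$ is a free parameter. It is a power of two that satisfies

$$\min[m(2^{n+1}),\,2^{n-1}]\le\ell_n\le2^{n-1}. \tag{21}$$

Split epoch $n\ge n_0$ into *cells* of $\ell_n$ slots, and *mark* the first, third, fifth, and so on. Call a marked cell $[s,s+\ell_n)$ *closed* if $\hat Q(s)=\hat Q(s+\ell_n)=0$.

A *loop* is a word of $\ell_n$ arrival values that takes an empty queue to an empty queue. Let $\beta_n$ be a word of i.i.d. $\pi_n$ values conditioned to be a loop. The words $\beta_n$ are independent of each other and of $\hat a$.

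Define the actual arrivals $a(t)$ by overwriting *every* closed cell of epoch $n$ with the *same* word $\beta_n$. The resulting backlog $Q$ agrees with $\hat Q$ at all cell boundaries.

**Lemma 5.** *For $t$ in epoch $n\ge n_0$, the arrival $a(t)$ has law $\pi_n$ and is independent of $\mathcal W(t)$. The queue is a test system with memory $m$. It satisfies (5) if $\sup_n\gamma_nJ_n^2\phi(J_n)<\infty$, and it satisfies (6) if $\sup_nJ_n<\infty$.*

*Proof.* The slots $t-m(t)+1,\dots,t$ meet at most one marked cell of epoch $n$. Indeed, by (21), either $m(t)\le\ell_n$ or the epoch has only one marked cell.

Form a sequence $a'$ by carrying out all the overwriting in earlier epochs, but in epoch $n$ only in that one cell, if it exists and is closed. The backlog on any slot is determined by the backlog at the start of its cell and the arrivals in that cell. Hence $a'(t)=a(t)$, and $a'$ produces the same values as $a$ for all variables in (4).

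We claim that, given all the randomness of earlier epochs, the values of $a'$ in epoch $n$ are i.i.d. with law $\pi_n$. To see this, condition also on the reference arrivals outside the chosen cell. If the cell starts non-empty, its word is unchanged. If it starts empty, its word is unchanged unless it is a loop, in which case it is resampled from its conditional law on loops. This operation preserves the law of the word, which proves the claim.

Thus $a'(t)$ has law $\pi_n$ and is independent of $a'(0),\dots,a'(t-1)$. This proves the first statement.

Squaring the queue update gives

$$\tfrac12Q(t+1)^2-\tfrac12Q(t)^2+Vp(t)\le\tfrac12(a(t)^2+4)+Q(t)(a(t)-1)+(V-Q(t))p(t).$$

The last term is non-positive. By (20), the conditional expectation of the right side given $\mathcal W(t)$ is at most $3-Q(t)/2$. The boundedness claims follow from $\|d(t)\|\le\max[a(t),2]$ and $0\le p(t)\le1$. ∎

**Lemma 6.** *Let $h_n\to\infty$, and let $q_n$ be the probability that $\beta_n$ drives an empty queue to a level of at least $h_n$. Suppose $\sum_nq_n=\infty$. Then w.p.1, for infinitely many $n$ and with $T=2^{n+1}$,*

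$$\frac1T\sum_{t<T}1\{Q(t)\ge h_n/2\}\ge\frac{h_n}{64\,\ell_n},\qquad\overline Q(T)\ge\frac{h_n^2}{128\,\ell_n}. \tag{22}$$

*Proof.* Let $E_n$ be the event that at least a quarter of the marked cells of epoch $n$ are closed. By Lemma 4, each marked cell is closed with probability at least $1/2$. Hence $\Pr[E_n]\ge1/3$.

Fix an infinite set $\mathcal S$ of epochs. The event that $E_n$ occurs for infinitely many $n\in\mathcal S$ has probability at least $1/3$. By Lemma 4, for every $s$ this event agrees, up to a null set, with an event determined by $\{\hat a(t):t\ge s\}$. By Kolmogorov's zero-one law, it has probability 1.

Now let $\mathcal S$ be the set of $n$ for which $\beta_n$ reaches level $h_n$. This set is independent of $\hat a$, and it is infinite w.p.1 by the second Borel–Cantelli lemma. So w.p.1, $E_n$ occurs for infinitely many $n\in\mathcal S$.

Each such epoch has at least $2^{n-3}/\ell_n$ closed cells. In each of them, the queue reaches $h_n$ and returns to zero, falling by at most 2 per slot. It therefore spends at least $h_n/4$ slots of the cell at or above $h_n/2$. This proves (22). ∎

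### C. Completing the proofs of Theorems 2–4

Let $m_n$ be the least power of two that is at least $m(2^{n+1})$. For an integer $\nu\ge1$ and $n\ge2\nu+5$, set

$$\ell_n=\min[4^{\nu+2}m_n,\ 2^{n-1}].$$

Then (21) holds and $\ell_n\ge4^{\nu+2}$. We use two choices of height:

$$\text{(i)}\quad h_n=\lceil2^\nu\sqrt{\ell_n}\rceil,\qquad\qquad\text{(ii)}\quad h_n=\ell_n/4.$$

Both satisfy $\sqrt{\ell_n}\le h_n\le\ell_n/4$. With choice (i), (22) gives $\overline Q(2^{n+1})\ge4^\nu/128$. With choice (ii), (22) and $h_n\to\infty$ give (13). It remains to arrange the hypotheses of Lemma 6.

**Systems satisfying (5).** Take $J_n=h_n+1$ and $\gamma_n=1/(32J_n^2\phi(J_n))$. A word whose only non-zero entry lies in its first half reaches level $h_n$ and is a loop. Since $\ell_n\gamma_n\le1/32$,

$$q_n\ge\frac{\ell_n}2\gamma_n(1-\gamma_n)^{\ell_n-1}\ge\frac{c\,\ell_n}{h_n^2\,\phi(h_n)}.$$

For fixed $\nu$, there is thus a constant $c_\nu>0$ such that

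$$q_n\ge\frac{c_\nu}{\phi(\sqrt{m(2^{n+1})})}\ \text{ under (i)},\qquad q_n\ge\frac{c_\nu}{m(2^{n+1})\,\phi(m(2^{n+1}))}\ \text{ under (ii)}.$$

Use choice (i) if (7) fails, and choice (ii) if (10) fails. By (16), the corresponding lower bounds have an infinite sum for each fixed $\nu$.

We can therefore choose $n_1<n_2<\cdots$, with $n_\nu\ge2\nu+5$, so that the lower bounds for parameter $\nu$ sum to at least 1 over $n_\nu\le n<n_{\nu+1}$. Use parameter $\nu$ on these epochs, and put $n_0=n_1$. Then $\sum_nq_n=\infty$, and both $\nu$ and $h_n$ tend to infinity with $n$. Lemmas 5 and 6 prove the first assertions of Theorems 2(b) and 3(b).

**Systems satisfying (6).** Suppose (8) fails and use choice (i), or suppose (11) fails and use choice (ii). Replacing $m(t)$ by $\max[m(t),\lceil\log\log(t+3)\rceil]$ preserves the failure and only strengthens the drift condition. So we may assume $m(t)\to\infty$.

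Keep $\nu$ fixed, with $4^\nu/128\ge\Lambda$ in case (i). Then $h_n$ is non-decreasing and tends to infinity. There is also a constant $C_2$ such that $h_n\le C_2\log n$ for infinitely many $n$.

Take $J_n=J\ge4$ and $\gamma_n=\gamma=1/(32J^2)$, with $J$ chosen below. Take $n_0\ge2\nu+5$ so large that $\ell_n\ge2J$ for $n\ge n_0$.

Let $j=\lceil2h_n/J\rceil$. Consider words that begin with $j$ entries equal to $J$, followed by $j(J-1)$ zeros. This prefix has length $jJ\le2h_n+J\le\ell_n$. It raises the queue to a level between $j(J-2)\ge h_n$ and $j(J-1)$, and then empties it. By Lemma 4, an i.i.d. continuation completes a loop with probability at least $3/4$. Since $(1-\gamma)^{J-1}\ge1/2$,

$$q_n\ge\tfrac34(\gamma/2)^j\ge c_J\,e^{-\theta_Jh_n},\qquad\theta_J=\frac{2\log(64J^2)}J,$$

for some $c_J>0$. Choose $J$ so large that $\theta_JC_2\le1/2$. By monotonicity of $h_n$, for infinitely many $n$ we have

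$$\sum_{i=n_0}^nq_i\ge c_J(n-n_0)\,n^{-1/2}.$$

Hence $\sum_nq_n=\infty$. Lemmas 5 and 6 complete the proofs of Theorems 2(b) and 3(b). ∎

**Necessity in Theorem 4.** If the condition on $g$ fails, apply the corresponding construction with $m=g$ and choice (ii). The resulting system also satisfies (1) with memory 1. Since $g(2^{n+1})\le2^{n+1}+1$, we have $\ell_n\ge g(2^{n+1})/5$. By (22), w.p.1,

$$\overline Q(2^{n+1})\ge\frac{\ell_n}{2048}\ge\frac{g(2^{n+1})}{10240}$$

for infinitely many $n$. ∎

## VI. Applications

Consider the network model of [1, Section V]. Write the actual and virtual queues together as

$$Q_k(t+1)=\max[Q_k(t)+x_k(t),0],\qquad Q_k(0)\ge0.$$

Here $x_k(t)$ and $p(t)\ge p_{min}$ are functions of a network state $\omega(t)$ and a control action. The controller chooses the action as a function of $(Q(t),\omega(t))$, minimizing $Vp(t)+\sum_kQ_k(t)x_k(t)$ to within an additive constant $C_0$.

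Let $\pi$ be a law for the network state. Assume that, under $\pi$:

- The fourth moments of $x_k$ and the second moment of $p$ are bounded uniformly over all decision rules.
- Some randomized rule based only on $\omega$ has $\mathbb E\{p\}\le p^*$ and $\mathbb E\{x_k\}\le-\epsilon$ for all $k$.

In [1] the states $\omega(t)$ are i.i.d. We assume only that *the conditional law of $\omega(t)$ given $\mathcal W(t)$ is $\pi$*. Dependence on the more distant past is otherwise unrestricted.

With $w_k=1$, squaring the update gives

$$L(Q(t+1))-L(Q(t))+Vp(t)\le\tfrac12\sum_kx_k(t)^2+Vp(t)+\sum_kQ_k(t)x_k(t).$$

Compare the last two terms with their values under the $\omega$-only rule, and condition on $\mathcal W(t)$. This gives (1), with $B$ equal to $C_0$ plus a second moment bound. Since $|d_k(t)|\le|x_k(t)|$, assumption (5) holds with $\phi(x)=\max[1,x^2]$.

By Theorem 2, both (2) and (3) hold w.p.1 if $m(t)$ grows like $(\log t)^{1+\delta}$ for some $\delta>0$. If the penalty is bounded, Theorem 3 gives (2) already for $m(t)$ of order $(\log t)^{1/3+\delta}$.

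## VII. Conclusions

A quadratic drift condition given only the current state does not guarantee the sample path bounds of Lyapunov optimization, even when queue changes are bounded. A window of polylogarithmic length restores them whenever a moment of order above two is bounded. The required length is given by two exact tests: one for average backlog, and a weaker one for bounded penalties and for the fraction of time in congestion. When a test fails, the drift-plus-penalty algorithm itself can be defeated by arrivals that are independent of every backlog and penalty in the window.

## Appendix A — Proof of Lemma 1

Write $x=\|Q(t)\|$, $y=\|Q(t+1)\|$ and $z=\|d(t)\|$, so that $|y-x|\le z$. With $\epsilon_1=\epsilon/\kappa$, condition (1) gives

$$\mathbb E\{y^2-x^2\mid Q(t)\}\le\tilde B-\epsilon_1x. \tag{23}$$

*(a)* Define

$$f(u)=\frac1u\int_0^u\phi(\sqrt v)\,dv,\qquad f(0)=1,\qquad F(u)=\int_0^uf(v)\,dv.$$

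The function $f$ is non-decreasing and locally Lipschitz. It satisfies $c\,\phi(\sqrt u)\le f(u)\le\phi(\sqrt u)$, and $0\le f'(u)\le\phi(\sqrt u)/u$ almost everywhere. Consider the remainder

$$\Gamma=F(y^2)-F(x^2)-f(x^2)(y^2-x^2).$$

If $z<x/2$, then $|y^2-x^2|\le3xz$, and $f'\le4\phi(2x)/x^2$ between $x^2$ and $y^2$. Hence $\Gamma\le18z^2\phi(2x)$. If $z\ge x/2$, then $x,y\le3z$, and hence $\Gamma\le9z^2\phi(3z)$.

By (5), it follows that $\mathbb E\{\Gamma\mid Q(t)\}\le C\phi(x)$. Together with (23), this gives

$$\mathbb E\{F(y^2)-F(x^2)\mid Q(t)\}\le(C-cx)\phi(x)\le C'-c'\rho(t)\phi(\rho(t))$$

for positive constants $C'$ and $c'$. The expectations involved are finite by induction on $t$, because $y^2\phi(y)\le C(x^2\phi(x)+z^2\phi(z))$. Take expectations, sum over $t<T$, and use $F\ge0$.

*(b)* For $x>0$ we have $y-x\le(y^2-x^2)/(2x)$. By (23), there is an $x_0$ such that $\mathbb E\{y-x\mid Q(t)\}\le-\epsilon_1/4$ whenever $x\ge x_0$.

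Take $\theta_0=\min[1/D,\ \epsilon_1/(8D^2)]$. Using $|y-x|\le D$, and $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$$\mathbb E\{e^{\theta_0y}\mid Q(t)\}\le(1-\theta_0\epsilon_1/8)^+\,e^{\theta_0x}+e^{\theta_0(x_0+D)}.$$

Taking expectations and iterating proves the claim. ∎

## Appendix B — Proof of Lemma 3

We use Burkholder's inequality [15, Theorem 21.1]. Let $\Phi$ be continuous and non-decreasing, with $\Phi(0)=0$ and $\Phi(2x)\le C\Phi(x)$. Let $\zeta_t$ be martingale differences, and let $\sigma^2$ be the sum of their conditional variances. Then

$$\mathbb E\Big\{\Phi\Big(\max_j\Big|\sum_{t\le j}\zeta_t\Big|\Big)\Big\}\le C\,\mathbb E\{\Phi(\sigma)\}+C\sum_t\mathbb E\{\Phi(|\zeta_t|)\},$$

where the constant depends only on $\Phi$.

With $N$ as in (14), define

$$\psi(x)=x\min[1,x]^N,\qquad X'(t)=X(t)1\{|X(t)|\le\ell\},\qquad v(t)=\mathbb E\{X'(t)^2\mid\mathcal G_t\}.$$

We first show that

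$$\mathbb E\{(M_I(X)-\eta)^+\}\le\frac C\ell\sum_{t\in I}\mathbb E\big\{|X(t)|\min[1,|X(t)|/\ell]^N+\psi(v(t)/\ell)\big\}. \tag{24}$$

We have $M_I(X)\le M_I(X')+M_I(X-X')$. The second term satisfies

$$\mathbb E\{M_I(X-X')\}\le\frac2\ell\sum_{t\in I}\mathbb E\{|X(t)|1\{|X(t)|>\ell\}\},$$

which is covered by the first term in (24).

For $M_I(X')$, apply Burkholder's inequality with $\Phi(x)=\psi(x^2)$ and $\zeta_t=(X'(t)-\mathbb E\{X'(t)\mid\mathcal G_t\})/\ell$. Note that $(x-\eta)^+\le C\Phi(x)$. Since $\sigma^2\le\frac1\ell\sum_tv(t)/\ell$, inequality (15) with $\chi(x)=\min[1,x]^N$ gives

$$\Phi(\sigma)\le\frac C\ell\sum_{t\in I}\psi(v(t)/\ell).$$

Since $|X'(t)|\le\ell$, we also have

$$\mathbb E\{\Phi(|\zeta_t|)\}\le\mathbb E\{|\zeta_t|^{2N+2}\}\le C\,\mathbb E\{|X'(t)/\ell|^{2N+2}\}\le C\,\mathbb E\{|X'(t)/\ell|^{N+1}\}.$$

This proves (24). We now bound its two terms, suppressing $t$.

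*(a)* By (14),

$$|X|\min[1,|X|/\ell]^N\le\frac{C|X|\phi(\sqrt{|X|})}{\phi(\sqrt\ell)},\qquad\psi(v/\ell)\le\frac{C\,(v/\ell)\,\phi(\sqrt v)}{\phi(\sqrt\ell)}.$$

The event $\{|X|<v/(2\mu)\}$ contributes at most $v/2$ to the conditional expectation defining $v$. Therefore

$$v\le2\ell\,\mathbb E\{|X|\,1\{2\mu|X|\ge v\}\mid\mathcal G_t\}.$$

Multiplying by $\phi(\sqrt v)/\ell$ gives

$$(v/\ell)\,\phi(\sqrt v)\le2\,\mathbb E\{|X|\phi(\sqrt{2\mu|X|})\mid\mathcal G_t\}.$$

Substituting into (24) and using $\mu\ge1$ proves (a).

*(b)* By (14),

$$|X|\min[1,|X|/\ell]^N\le\frac{CX^2\phi(|X|)}{\ell\,\phi(\ell)},\qquad\psi(v/\ell)\le\frac{C\,v\,\phi(v)}{\ell\,\phi(\ell)}.$$

Since $v\le\mu$, admissibility gives $\phi(v)\le c_\phi\phi(\sqrt\mu)\phi(\sqrt v)$. By (15) with $\chi(x)=\phi(\sqrt x)$,

$$v\,\phi(\sqrt v)\le C\,\mathbb E\{X^2\phi(|X|)\mid\mathcal G_t\}.$$

Substituting into (24) proves (b). ∎
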